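# The Least Squares Self-Tuning Regulator Can Fail Under the Positive Real Condition When the Time Delay Is Long

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The self-tuning regulator of Åström and Wittenmark combines ordinary least squares with minimum variance control. Its associated ordinary differential equation (ODE) predicts that it tunes itself also in coloured noise, provided the noise polynomial $C$ satisfies $\operatorname{Re}(1/C)>1/2$ on the unit circle.

It is proved that this prediction is false for the unmodified algorithm. For every sufficiently long time delay there is an open set of stable, minimum phase, third order systems, with Gaussian first order moving average noise, that satisfy the condition and on which the regulator fails. Started from rest with zero estimates, it has with positive probability an average loss that stays bounded away from the minimum. The regulator has the correct orders and the correct leading coefficient, and no external signal is applied.

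The cause is a recurring burst. The ODE carries the estimates out of the stability region, and the delay makes the burst so large that it undoes the tuning. The case of unit delay is not settled.

## TABLE OF CONTENTS.

1. The algorithm
2. Classification of earlier results
3. A nonconvergence theorem
4. The noise condition
5. Reduction to two parameters
6. Trajectories
7. Summary and discussion
8. References

Appendices A–D

## 1. THE ALGORITHM.

In an adaptive system the estimates determine the observations from which they are computed. Ljung (1974) reduced convergence of recursive algorithms to a noise condition, a boundedness condition and stability of an ODE. The self-tuning regulator was one of his main examples. It lay outside his separation theorem, since its observations depend on all previous estimates. This report asks whether the ODE nevertheless decides its convergence.

The regulator is defined in this chapter, and earlier results are reviewed in Chapter 2. Chapter 3 states the theorem and constructs the systems. Chapter 4 disposes of the stochastic part of the problem. The deterministic part is treated in Chapters 5 and 6, with proofs in the appendices.

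### 1.1. The Regulator.

Let $z$ be the backward shift, $zy_t=y_{t-1}$. The system is
$$A(z)y_t=B(z)u_{t-k}+C(z)e_t,\qquad A(0)=B(0)=C(0)=1, \tag{1.1}$$
with $\deg C\le\deg A$ and delay $k\ge1$. The variables $e_1,e_2,\dots$ are independent and standard normal, and $y,u,e$ vanish for $t\le0$. A polynomial is *stable* if it has no zeros in $|z|\le1$. A *stable filter* is a rational function with no poles there.

Write $C=AF+z^kG$ with $\deg F<k$, and put $w_t=Fe_{t+k}$. Multiplying (1.1) by $F$ gives
$$C(y_{t+k}-w_t)=BFu_t+Gy_t=u_t+\varphi_t^T\theta^*, \tag{1.2}$$
where
$$\varphi_t=(y_t,\dots,y_{t-m+1},u_{t-1},\dots,u_{t-l})^T,\qquad m=\deg A,\quad l=\deg B+k-1 .$$
The law $u_t=-\varphi_t^T\theta^*$ gives the minimum output variance $J^*$, which is the sum of the squared coefficients of $F$.

The regulator of Åström and Wittenmark (1973) replaces $\theta^*$ by a least squares estimate:
$$\begin{aligned}
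R_t&=R_{t-1}+\varphi_t\varphi_t^T,\\
\theta_t&=\theta_{t-1}+R_{t-k}^{-1}\varphi_{t-k}\,(y_t-u_{t-k}-\varphi_{t-k}^T\theta_{t-1}),\\
u_t&=-\varphi_t^T\theta_t .
\end{aligned}\tag{1.3}$$
Here $R_0$ is positive definite and $\theta_t=0$ for $t\le k$. No noise model is estimated.

### 1.2. The Associated ODE.

For $\theta$ that gives a stable closed loop, the ODE is
$$\dot\theta=R^{-1}E\varphi_ty_{t+k},\qquad \dot R=E\varphi_t\varphi_t^T-R,$$
with expectations taken in the stationary loop. Put $\hat y_t=y_{t+k}-w_t$ and $V=(\theta-\theta^*)^TR(\theta-\theta^*)$. By (1.2),
$$\dot V=-V+E(C\hat y)^2-2E\,\hat y\,C\hat y .$$
Hence $\dot V\le-V$, for every delay, under the *positive real condition*
$$\operatorname{Re}\,1/C(z)>1/2,\qquad |z|=1. \tag{1.4}$$
This condition is equivalent to $|C-1|<1$. It holds for every stable $C$ of first order.

## 2. CLASSIFICATION OF EARLIER RESULTS.

Earlier work falls into three classes.

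### 2.1. Conditional Results.

Åström and Wittenmark (1973) showed that if the estimates converge, then under ergodicity and coprimeness assumptions the limit is the minimum variance regulator, whatever the colour of the noise. The ODE was studied by Ljung and Wittenmark (1974) and Ljung (1977a,b). Condition (1.4) and the Lyapunov function above are due to Ljung (1977b). The resulting convergence statements assume that the algorithm is kept in a bounded part of the stability region.

### 2.2. Unconditional Results.

For white noise and unit delay, optimality was proved by Kumar (1990) for almost every system with Gaussian noise, and by Guo and Chen (1991) in general. See also Guo (1995), and Liu (2026) for an unknown leading coefficient.

For coloured noise the published proofs change the algorithm:

- Goodwin, Ramadge and Caines (1981) use a scalar gain.
- Sin and Goodwin (1982) monitor the condition number of the gain matrix.
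- Praly (1984) uses normalization and projection.
- Guo and Chen (1991) and Ren and Kumar (1994) use extended least squares, with a posteriori residuals in the regression vector.

For (1.3) under (1.4), neither a general proof nor a counterexample seems to have been published.

### 2.3. Negative Results.

Ljung and Wittenmark (1974) found that $\theta^*$ can be locally unstable when $C$ is not positive real. Bursts and instability are also known under unmodelled or adversarial disturbances; see Anderson (1985), España and Praly (1993) and Xu and Li (2019). Neither cause is present below.

Two devices are borrowed. The split into a stochastic and a deterministic problem follows Ljung (1974). The determinant count in Appendix A is standard in least squares theory; see Lai and Wei (1982) and Guo and Chen (1991).

## 3. A NONCONVERGENCE THEOREM.

Section 3.1 describes the mechanism and is not part of the proof. The theorem is stated in Section 3.2, and the systems are constructed in Section 3.3.

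### 3.1. A Heuristic Interpretation.

Suppose that the numerator and denominator of the optimal regulator nearly share a lightly damped quadratic factor. Two combinations of the parameters are then only weakly excited. They determine a pair of closed loop poles, which can be described by one complex number $\Xi$. The optimum is $\Xi=0$, and the loop is stable when $\operatorname{Re}\Xi<1$.

For $C=1-cz$ and a suitable resonance frequency, the ODE is approximately
$$\Xi'=-(1+i\beta)\,\Xi,\qquad \beta=c/\sqrt{1-c^2}.$$
The modulus decreases, as (1.4) requires. But if $\beta$ is large, a spiral that starts far out enters the unstable half-plane before it comes near the origin.

The growing oscillation then pushes the poles further outwards. The estimator sees each error $k$ steps late, so for large $k$ the burst becomes very large. Data dominated by a burst put $\Xi$ far from the origin again, and the cycle repeats.

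### 3.2. Nonconvergence.

**Theorem 3.1.** Let $0.99\le c<1$. There is a $k_0$ such that for every $k\ge k_0$ there is a nonempty open set of systems (1.1), with $\deg A=3$, $\deg B=2$, $\deg C=1$ and $C$ as close to $1-cz$ as desired, that have the following properties.

a) $A$, $B$ and $C$ are stable, and (1.4) holds.

b) $A$ is coprime with $B$ and with $C$, and $BF$ is coprime with $G$.

c) For every positive definite $R_0$, the regulator (1.3) satisfies with positive probability
$$\liminf_{N\to\infty}\frac1N\sum_{t=1}^Ny_t^2>J^*\qquad\text{and}\qquad\theta_t\not\to\theta^*. \tag{3.1}$$
The conditional probability of (3.1), given $e_1$, tends to one as $|e_1|\to\infty$.

### 3.3. The Systems.

Let $0<r<1$ and $g=(1-c)/5$. Put
$$L(z)=1-c(1+r)z+rz^2 .$$
This polynomial is stable and coprime with $1-cz$. The polynomial $1-cz-gz^kL$ is stable, since $|gL|<1-c$ in the unit disc. It has a positive real zero, and therefore a real factorization
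$$1-cz-gz^kL=A^0F^0,\qquad \deg A^0=3,\quad A^0(0)=1 .$$
Both factors are coprime with $L$. Choose $H=H_1z+H_2z^2$ with $HF^0\equiv z^{k+1}$ modulo $L$, and put $B^0=L+\delta H$. Then
$$B^0F^0=LF_1+\delta z^{k+1},\qquad \deg F_1<k,\quad F_1(0)=1 .$$
For small $\delta>0$, the system $(A^0,B^0,1-cz)$ has $G=gL$ and satisfies a) and b).

The systems considered are all those that satisfy a) and b) and whose coefficients differ from these by less than $\delta^2$. They form a nonempty open set. The parameters are chosen in the order $c,r,k,\delta$.

Introduce the scaled signals
$$\zeta_t=\frac{y_{t+k}-w_t}{\delta g},\quad s_t=\frac{F_1u_t+gy_t}{\delta g},\quad v_t=-\frac{u_t}{g},\quad h=C\zeta,\quad d=h-\zeta .$$
They vanish for $t\le0$, and their values at time $t$ are determined by $e_1,\dots,e_t$. From (1.1) and (1.2),
$$Ls_t=h_t+v_{t-k-1}+O(\delta|\varphi_t|),\qquad Bv=g^{-1}Ge-\delta A\zeta,\qquad y_t=Fe_t+\delta g\zeta_{t-k}. \tag{3.2}$$
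In particular, $v-e$ is obtained from $e$ and $\zeta$ by stable filters of gain $O(\delta)$.

The vector
$$\phi_t=(s_{t-1},\,s_{t-2},\,v_t+\delta s_t,\,v_{t-1},\dots,v_{t-k-1})^T$$
equals $U\varphi_t$ for an invertible matrix $U$. Put $M_t=UR_tU^T$, with $M_t=M_0$ for $t\le0$. Since $y_{j+k}-u_j=\varphi_j^T\theta^*+w_j-\delta g\,d_j$, the normal equations give
$$h_t=\phi_t^T(\vartheta_{t-k}+\omega_{t-k}), \tag{3.3}$$
where
$$\vartheta_t=M_t^{-1}\sum_{j\le t}\phi_jd_j,\qquad \omega_t=\frac{1}{\delta g}M_t^{-1}U\Big(R_0\theta^*-\sum_{j\le t}\varphi_jw_j\Big).$$

## 4. THE NOISE CONDITION.

In this chapter Theorem 3.1 is reduced to a statement about single realizations.

### 4.1. Regular Realizations.

Put $\psi_t=(\varphi_t^T,s_t,\zeta_t)^T$. A realization is *$K$-regular* if, for all $t\ge1$ and all vectors $p$,
$$\Big|\sum_{j=2}^te_je_{j+i}-t\,1_{\{i=0\}}\Big|\le K(1+i)t^{2/3},\qquad i\ge0, \tag{4.1}$$
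$$\Big(\sum_{j\le t}p^T\psi_j\,e_{j+i}\Big)^2\le Ki\Big(|p|^2+\sum_{j\le t}(p^T\psi_j)^2\Big)\log\Big(2+\sum_{j\le t}|\psi_j|^2\Big),\qquad i\ge1. \tag{4.2}$$

**Lemma 4.1.** The conditional probability of $K$-regularity, given $e_1$, tends to one as $K\to\infty$, uniformly in $e_1$.

*Proof.* The expression in (4.1) does not involve $e_1$, and its eighth moment is $O(t^4)$ uniformly in $i$. Apply Markov's inequality and sum over $t$ and $i$.

For (4.2), use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). It states that if $\psi_j$ is predictable and $\varepsilon_j$ is adapted and conditionally standard normal, then with probability at least $1-\epsilon$, for all $t$,
$$Y_t^TV_t^{-1}Y_t\le\log\det V_t+2\log(1/\epsilon),$$
where $Y_t=\sum_{j\le t}\psi_j\varepsilon_j$ and $V_t=I+\sum_{j\le t}\psi_j\psi_j^T$. Apply this given $e_1$, with $\varepsilon_j=e_{j+i}$ and $\epsilon2^{-i}$ in place of $\epsilon$, and use Schwarz's inequality. □

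### 4.2. A Deterministic Formulation.

Put
$$W_t=\sum_{j\le t}\Big(\zeta_j^2+\tfrac12(1-r^2)s_j^2\Big),\qquad \Lambda=1+\frac1{1-c^2}.$$

**Theorem 4.1.** Let $0.99\le c<1$. There are $r$ and $k_0$ such that, for each $k\ge k_0$ and all sufficiently small $\delta>0$, the following holds. For every system of Section 3.3, every $R_0$ and every $K$, there are numbers $X$ and $T$ such that on every $K$-regular realization with $|e_1|\ge X$,
$$W_n\ge\Lambda n\quad\Longrightarrow\quad W_t\ge\Lambda t\ \text{ for some } t\in(n,Tn].$$

The proof occupies Chapters 5 and 6.

*Proof of Theorem 3.1.* Consider a $K$-regular realization with $|e_1|$ large. Since $\theta_1=0$, we have $\zeta_1=G(0)e_1/(\delta g)$, and so
$$|\zeta_1|\ge|e_1|/(2\delta). \tag{4.3}$$
Thus $W_1\ge\Lambda$. By Theorem 4.1, the times at which $W_t\ge\Lambda t$ form an infinite sequence whose successive ratios are at most $T$.

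Put $S_t=\sum_{j\le t}\zeta_j^2$. The impulse response of $1/L$ has energy $[(1-c^2)(1-r^2)]^{-1}$. Hence (3.2) and (4.1) give, as $t\to\infty$,
$$\Big((1-r^2)\sum_{j\le t}s_j^2\Big)^{1/2}\le\Big((1-c^2)^{-1/2}+O(\delta)+o(1)\Big)\sqrt t+O(\sqrt{S_t}).$$
For small $\delta$ it follows that $S_t/t$ is bounded away from zero along that sequence. Since $S_t$ is nondecreasing, $\liminf S_t/t>0$.

By (3.2), $\sum_{j\le t}|\psi_j|^2=O(t+S_t)$. So (4.2) gives $\sum_{j\le t}\zeta_jw_j=o(S_t)$. As $y_{t+k}=w_t+\delta g\zeta_t$, the first part of (3.1) follows.

If $\theta_t\to\theta^*$, then (1.2) gives $\sum_{j\le t}h_j^2=o(t+S_t)$. Then $S_t=o(t)$, which has been excluded. Lemma 4.1 completes the proof. □

## 5. REDUCTION TO TWO PARAMETERS.

Theorem 4.1 is proved by contradiction. In this chapter a sequence of supposed counterexamples is shown to obey an algorithm with only two parameters.

### 5.1. A Sequence of Realizations.

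Fix $c,r,k$, and suppose that the conclusion of Theorem 4.1 fails for arbitrarily small $\delta$. Then there is a sequence of systems, matrices $R_0$, regular realizations and times $n$ such that $\delta\to0$, $|e_1|\to\infty$ and
$$W_n\ge\Lambda n,\qquad W_t<\Lambda t\quad(n<t\le T_nn),\qquad T_n\to\infty. \tag{5.1}$$
By (4.3), $e_1^2=O(\delta^2n)$. Since $|e_1|$ may be chosen last, we can assume that the constants that depend on $\delta$, $R_0$ and $K$ are at most $\log n$.

From now on, $o(\cdot)$ and $O(\cdot)$ refer to this sequence and are uniform in $t\le Tn$, for each fixed $T$. A signal $f$ is *negligible* if $\sum_{j\le t}f_j^2=o(n)$. We write $f\approx f'$ if $f-f'$ is negligible, and $f\perp f'$ if $\sum_{j\le t}f_jf'_j=o(n)$.

Put $\eta_t=e_{t-k-1}$. By (5.1), (3.2) and (4.1), all signals have energy $O(n)$, and
$$Ls\approx h+\eta,\qquad h\approx(1-cz)\zeta,\qquad d\approx-cz\zeta,\qquad \phi_t\approx\phi_t^0, \tag{5.2}$$
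where $\phi^0_t=(s_{t-1},s_{t-2},e_t,\dots,e_{t-k-1})^T$. We therefore write $C$ for $1-cz$ below.

By (4.1), $z^ie\perp z^je$ for $i\ne j$. By (4.2),
$$s,\zeta\perp z^je\quad(j<0),\qquad \omega_t^TM_t\omega_t=O(\log^2n). \tag{5.3}$$

### 5.2. The Reduced Algorithm.

**Lemma 5.1.** For every $\tau>0$, $\liminf\lambda_{\min}(M_{\lfloor\tau n\rfloor})/n>0$.

No control of the estimates before time $n$ is assumed in this lemma.

Introduce
$$Z_t=(s_t,s_{t-1},\zeta_t)^T,\qquad \Sigma_t=\frac1n\sum_{j<t}Z_jZ_j^T,\qquad x_t=\Psi(\Sigma_t),\qquad b=(1,0,0)^T,$$
where
$$\Psi(\Sigma)=-c\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{12}&\Sigma_{22}\end{pmatrix}^{-1}\begin{pmatrix}\Sigma_{13}\\ \Sigma_{23}\end{pmatrix}.$$
For a vector $x=(x_1,x_2)$ put
$$\mathcal A(x)=\begin{pmatrix}a&-q&0\\1&0&0\\x_1&x_2&c\end{pmatrix},\qquad a=c(1+r)+x_1,\quad q=r-x_2 .$$

**Lemma 5.2.** We have $h\perp\eta$, and $s,\zeta\perp z^j\eta$ for all $j<0$. On each interval $\epsilon n\le t\le Tn$, the size and the total variation of $x_t$ are $O(1)$, and
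$$Z_t\approx\mathcal A(x_{t-k})Z_{t-1}+b\eta_t. \tag{5.4}$$

The proofs of both lemmas are given in Appendix A.

Summation by parts shows that a relation $f\perp f'$ survives the insertion of weights whose size and total variation are $O(1)$. This will be used repeatedly.

Call a sequence of times $t_1$, with $t_1/n$ tending to a positive limit, *quiet* if $\Sigma_{t_1-k}$ and $\Sigma_{t_1+1}$ have the same limit $\bar\Sigma$. Put
$$\bar{\mathcal A}=\mathcal A(\Psi(\bar\Sigma)),\qquad D_t=\Sigma_t-\Sigma_{t_1},\qquad \Delta_t=\operatorname{tr}D_t .$$
Multiply (5.4) by its transpose and sum. Since $Z_{t-1}\perp\eta_t$, this gives for $t\ge t_1$
$$D_t-\bar{\mathcal A}D_t\bar{\mathcal A}^T+\frac{Z_tZ_t^T}{n}=\frac{t-t_1}{n}\,bb^T+O(\Delta_t^2)+o(1). \tag{5.5}$$
The constant in $O(\Delta_t^2)$ comes from the Lipschitz constant of $\Psi$. It depends only on an upper bound for $\operatorname{tr}\Sigma_t$ and a lower bound for the leading $2\times2$ block of $\bar\Sigma$. Given these, it does not depend on $k$.

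## 6. TRAJECTORIES.

Section 6.1 shows that the reduced algorithm follows an ODE after time $n$, and that this ODE leaves the stability region. Section 6.2 treats the resulting burst.

### 6.1. The Limit Equation.

By Helly's theorem we may assume that $\Sigma_{\lfloor\tau n\rfloor}\to\Sigma(\tau)$ at all continuity points of a nondecreasing, right continuous function $\Sigma$. For $\tau\ge1$ put
$$x=\Psi(\Sigma),\qquad \rho=\Sigma_{12}/\Sigma_{11},\qquad \mu=\tau/\Sigma_{11},\qquad \sigma=\log\frac{\Sigma_{11}(\tau)}{\Sigma_{11}(1)} .$$
Put also $\hat L(z)=1-az+qz^2$ and $\chi=a/(1+q)$. The polynomial $\hat L$ is stable exactly when $|\chi|<1$ and $|q|<1$. In that case let $\Pi(x)$ solve $\Pi=\mathcal A\Pi\mathcal A^T+bb^T$. Its first entry is $\Pi_{11}=[(1-\chi^2)(1-q^2)]^{-1}$.

With primes denoting $d/d\sigma$, the equation $d\Sigma/d\tau=\Pi(x)$ becomes
$$\begin{gathered}
\hat L(c)\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}x'=-\begin{pmatrix}1-cq\chi&\chi-cq\\ \chi-cq+c(1+q)(1-\chi^2)&1-cq\chi\end{pmatrix}x,\\
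\rho'=\chi-\rho,\qquad \mu'=(1-\chi^2)(1-q^2)-\mu .
\end{gathered}\tag{6.1}$$
This is verified in Appendix B. The equations are smooth across $q=1$.

Put $\mu_0=(1-r^2)/(2\Lambda)$. A solution of (6.1) is *admissible* if the following hold.

a) At $\sigma=0$, $\hat L$ is stable and $(1-\chi^2)(1-q^2)\ge\mu_0$.

b) Until stability is lost, $\mu_0\le\mu\le1$, $\ |\rho|\le1-\mu/2$ and $|\rho-c|\le2\sqrt{\Lambda\mu}$.

c) Until stability is lost,
$$x_1+\rho x_2\ge-\tfrac c4(1-r^2)-\tfrac c2\mu ,$$
with equality at $\sigma=0$.

**Lemma 6.1.** The limit satisfies $d\Sigma/d\tau=\Pi(x)$ from $\tau=1$ until stability is lost. The corresponding solution of (6.1) is admissible.

**Lemma 6.2.** Let $0.99\le c<1$ and let $r$ be sufficiently close to 1. Then every admissible solution loses stability at a finite $\sigma$, at a point where $q=1$, $|\chi|<1$ and $q'>0$.

The proofs are given in Appendices B and C.

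Fix $r$ as in Lemma 6.2. The initial values of admissible solutions form a compact set that does not depend on $k$. The exit is transversal, so it depends continuously on the initial value. Hence $\Sigma$ reaches $q=1$ at a time $\tau_*\le T_0$, and there $q'$, $1-|\chi|$ and $1-|\rho|$ are bounded below. All these bounds, including $T_0$, depend only on $c$ and $r$.

### 6.2. The Burst.

**Lemma 6.3.** For every $M$ there is a $k_0$, depending only on $c$, $r$ and $M$, such that if $k\ge k_0$ then
$$\liminf\frac1n\sum_{t\le2T_0n}s_t^2\ge M .$$

The proof is given in Appendix D.

*Proof of Theorem 4.1.* By (5.1), the quantity in Lemma 6.3 is at most $2T_0/\mu_0$. Take $M>2T_0/\mu_0$. For $k\ge k_0$, no sequence satisfying (5.1) can then exist. □

## 7. SUMMARY AND DISCUSSION.

The positive real condition does not ensure that the least squares self-tuning regulator is optimal. It gives a Lyapunov function for the ODE on the stability region, but the trajectories can leave that region in finite time. Outside it the influence of old estimates is no longer forgotten, and the delay, which does not enter the Lyapunov argument, decides the outcome. The boundedness assumption of the conditional results therefore cannot be dropped.

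The systems form an open set, but they are extreme. The noise zero is close to the unit circle, the delay is long, and the optimal regulator nearly has a common factor. The proof gives no numerical values for $k_0$ or $\delta$, and the excess loss and failure probability that it guarantees are small. Lemma 6.3 needs a long delay, so the question for unit delay is left open.

## APPENDIX A.

### Proof of Lemma 5.1.

Suppose that the lemma fails for some $\tau$. Along a subsequence there is then a fixed unit vector $p$ with $\sum_{t\le\tau n}(p^T\phi_t^0)^2=o(n)$. Write
$$p^T\phi^0=Ps-P_0e,\qquad P=p_1z+p_2z^2,\qquad \deg P_0\le k+1 .$$
By (4.1), $P\ne0$. Choose $N\in[\tau n/2,\tau n]$ with $s_{N-1}^2+s_N^2=O(1)$. In this proof $\langle f,f'\rangle=\lim N^{-1}\sum_{t\le N}f_tf'_t$, taken along a further subsequence, and $\|\cdot\|$ is the corresponding seminorm.

**Step 1: Decomposition.** Put $\pi_j=\langle s,z^je\rangle$. By (5.3), $\pi_j=0$ for $j<0$. By Bessel's inequality, $\pi(z)=\sum\pi_jz^j$ has square summable coefficients. Correlating $Ps-P_0e$ with each $z^je$ gives $P\pi=P_0$. Thus $\pi$ is a stable filter with at most one pole.

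Put $\nu=s-\pi e$. Then $\|P\nu\|=0$ and $\langle\nu,z^je\rangle=0$ for all $j$. By (5.2),
$$\zeta\approx Qe+(L/C)\nu,\qquad Q=(L\pi-z^{k+1})/C .$$
Here $Q\ne0$, since $z^{k+1}/L$ has two poles. So $J=\|Qe\|^2$ is positive, and $\langle\zeta,Qe\rangle=J$.

**Step 2: A good constant estimate.** We show that some fixed $\bar\vartheta$ satisfies
$$\|d-\bar\vartheta^T\phi\|^2=c^2J. \tag{A.1}$$
If $\|\nu\|=0$, take $\bar\vartheta=0$. Otherwise, the choice of $N$ gives $\|z\nu\|=\|z^2\nu\|>0$, so $|p_1|=|p_2|$. Then $\|(1\mp z)\nu\|=0$ for one choice of sign. Hence $z(L/C)\nu$ equals a constant times $z\nu$, up to a signal of seminorm zero.

In this case $\pi$ is a polynomial of degree less than $k$, because it has no pole at $\pm1$. So $\nu_{t-1}$ is a fixed linear combination of the entries of $\phi^0_t$. Since $d\approx-czQe-cz(L/C)\nu$, (A.1) follows.

**Step 3: The least squares identity.** Put
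$$\ell_t=\phi_t^TM_{t-1}^{-1}\phi_t,\qquad \varepsilon_t=\vartheta_{t-1}^T\phi_t-d_t .$$
Then $\vartheta_t-\vartheta_{t-1}=-M_t^{-1}\phi_t\varepsilon_t$. The usual recursion for the minimal loss, with (A.1), gives
$$\sum_{t\le N}\frac{\varepsilon_t^2}{1+\ell_t}=\min_\vartheta\Big[\vartheta^TM_0\vartheta+\sum_{t\le N}(d_t-\vartheta^T\phi_t)^2\Big]\le c^2JN+o(n).$$
Moreover,
$$\sum_{t\le N}\log(1+\ell_t)=\log\frac{\det M_N}{\det M_0}=O(\log n).$$

Call $t>k$ *good* if $\ell_j\le n^{-1/10}$ for $t-k<j\le t$. All but $O(n^{1/10}\log n)$ of the times $t\le N$ are good. At a good time $M_{t-1}\le2M_{t-k}$, so (3.3) and (5.3) give
$$|\zeta_t-\varepsilon_t|\le2n^{-1/10}\sum_{t-k<j<t}|\varepsilon_j|+O(\log n)\sqrt{\ell_t}.$$
Therefore $\sum_{\rm good}\zeta_t^2\le c^2JN+o(n)$.

By (4.1), $e_t^2=O(n^{2/3}\log n)$ for $t\ge2$. Also $e_1^2=o(n)$. So $Qe$ has energy $o(n)$ on the times that are not good. By Schwarz's inequality,
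$$J=\langle\zeta,Qe\rangle\le cJ,$$
which is impossible. □

### Proof of Lemma 5.2.

Consider an interval $\epsilon n\le t\le Tn$. By Lemma 5.1, $\vartheta_t=O(1)$ there, and by (5.3), $\omega_t=o(1)$. The increments of $\vartheta_t$ are $O((|\phi_t|^2+d_t^2)/n)$, so its total variation is $O(1)$. The same holds for $x_t$. By (3.3),
$$h_t\approx\vartheta_{t-k}^T\phi_t^0. \tag{A.2}$$

Let $\xi_{t,i}$ be the entry of $\vartheta_t$ that multiplies $e_{t-i}$, for $0\le i\le k+1$. Suppose that $s,\zeta\perp z^je$ for all $j<i$. This is true for $i=0$ by (5.3).

Then $d$, and all entries of $\phi^0$ other than $z^ie$, are $\perp z^ie$. The corresponding row of $M_t\vartheta_t=\sum_{j\le t}\phi_jd_j$ reads $t\,\xi_{t,i}=o(n)$. Thus $\xi_{t,i}=o(1)$.

By (A.2) and summation by parts, the partial sums of $h_te_{t-i}$ over the interval are $o(n)$. Those over $t\le\epsilon n$ are $O(\sqrt\epsilon\,n)+o(n)$, by Schwarz's inequality. Since $\epsilon$ is arbitrary, $h\perp z^ie$. If $i\le k$, the recursions (5.2) now give $s,\zeta\perp z^ie$, and the induction continues.

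This proves the orthogonality statements, and shows that all $\xi_{t,i}$ are $o(1)$. The first two normal equations then show that the first two entries of $\vartheta_t$ equal $x_t+o(1)$. Inserting this in (A.2) and (5.2) gives (5.4). □

## APPENDIX B.

### Derivation of (6.1).

Consider the stationary solution of $Z_t=\mathcal A(x)Z_{t-1}+b\eta_t$. It satisfies $\hat Ls=\eta$ and $C\zeta=h$, where $h=(x_1z+x_2z^2)s$. Let $\chi_j$ be the autocorrelations of $s$, so that $\chi_1=\chi$. Put $\Gamma_i=\sum_{j\ge0}c^j\chi_{i+j}$. The Yule–Walker equations give
$$\Gamma_1=\frac{\chi-cq}{\hat L(c)},\qquad \Gamma_0=1+c\Gamma_1=\frac{1-cq\chi}{\hat L(c)},$$
$$\Gamma_{-1}=\chi+c\Gamma_0=\Gamma_1+\frac{c(1+q)(1-\chi^2)}{\hat L(c)} .$$
Differentiate $x=\Psi(\Sigma)$, and use $h_t+c\zeta_{t-1}=\zeta_t$. This gives
$$\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}x'=-\frac1{Es^2}\begin{pmatrix}Es_{t-1}\zeta_t\\ Es_{t-2}\zeta_t\end{pmatrix}=-\begin{pmatrix}\Gamma_0&\Gamma_1\\ \Gamma_{-1}&\Gamma_0\end{pmatrix}x. \tag{B.1}$$
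The equations for $\rho$ and $\mu$ are immediate. The matrix $\hat\Pi=\Pi/\Pi_{11}$ is rational in $x$ and extends smoothly to $q=1$, where it solves $\hat\Pi=\mathcal A\hat\Pi\mathcal A^T$.

### Proof of Lemma 6.1.

Put $W(\tau)=\Sigma_{33}+\frac12(1-r^2)\Sigma_{11}$. By (5.1),
$$W(1)=\Lambda,\qquad W(\tau)\le\Lambda\tau\quad(\tau\ge1). \tag{B.2}$$

**Step 1: The constraints b) and c).** By right continuity it suffices to consider continuity points $\tau$. Write now $\langle f,f'\rangle=\lim n^{-1}\sum_{t\le\tau n}f_tf_t'$. At a continuity point, stable filters of $s$, $\zeta$ and $e$ are $o(\sqrt n)$ at time $\lfloor\tau n\rfloor$. So these products are shift invariant, and $\Sigma_{11}=\Sigma_{22}$.

By Lemma 5.2 and (5.2), $\langle s,\eta\rangle=\langle s\pm zs,\eta\rangle=\|\eta\|^2=\tau$. Schwarz's inequality gives $\mu\le1$ and $1-|\rho|\ge\mu/2$. Next,
$$(1+r)(\Sigma_{12}-c\Sigma_{11})=\langle Ls,zs\rangle=\langle C\zeta,zs\rangle ,$$
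and the last product is at most $2\sqrt{\Sigma_{33}\Sigma_{11}}$ in modulus. Together with (B.2), this proves b).

For c), put $f=zs/C$ and $\bar\eta=\eta/C$. Since $L=C+rz(z-c)$, (5.2) gives
$$\zeta-s\approx r(z-c)f-\bar\eta .$$
Shift invariance gives $\|(z-c)f\|=\|Cf\|=\|s\|$. Further, $\bar\eta=cz\bar\eta+\eta$ and $\langle zf,\eta\rangle=0$, so $\langle zf,\bar\eta\rangle=c\langle f,\bar\eta\rangle$. Thus $(z-c)f$ is orthogonal to $\bar\eta$, and
$$\|\zeta-s\|^2=r^2\|s\|^2+\frac{\tau}{1-c^2}.$$
In other words,
$$2\Sigma_{13}=W(\tau)-\Lambda\tau+\tfrac12(1-r^2)\Sigma_{11}+\tau .$$
Since $x_1+\rho x_2=-c\Sigma_{13}/\Sigma_{11}$, c) follows from (B.2).

**Step 2: No jumps in the stability region.** Let $\tau_1$ be a continuity point at which $\hat L$ is stable. Apply (5.5) with $t_1=\lfloor\tau_1n\rfloor$. Multiply by the solution $Y$ of $Y=\bar{\mathcal A}^TY\bar{\mathcal A}+I$, and take the trace. Since $Y\ge I$,
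$$\Delta_{t+1}\le K_1\Big(\frac{t-t_1}n+\Delta_t^2\Big)+o(1).$$
The constant $K_1$ is uniform when $x(\tau_1)$ ranges over a compact stable set and $\tau_1$ over a bounded subset of $[1,\infty)$.

Let $\epsilon\le1/(8K_1^2)$. Induction on $t$ gives $\Delta_t\le2K_1\epsilon$ for $t\le t_1+\epsilon n$. Hence $\Sigma$ is Lipschitz on an interval of uniform length to the right of $\tau_1$.

At any point where $\Sigma$ is differentiable, (5.5) gives
$$\dot\Sigma=\mathcal A(x)\dot\Sigma\mathcal A(x)^T+bb^T,\qquad \dot\Sigma\ge0. \tag{B.3}$$
So $\Sigma$ solves $\dot\Sigma=\Pi(x)$ from $\tau_1$ until stability is lost.

**Step 3: The start is stable.** By (B.2) and monotonicity, there are points of differentiability $\tau_j\downarrow1$ at which $\dot W\le\Lambda$, and hence $\dot\Sigma_{11}\le1/\mu_0$. Iterating (B.3) shows that the impulse response of $1/\hat L$ has energy at most $1/\mu_0$ at these points. So $x(\tau_j)$ lies in the compact stable set described in a), and so does its limit $x(1)$. Step 2, applied at the points $\tau_j$, completes the proof. □

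## APPENDIX C.

### Proof of Lemma 6.2.

Put $\gamma=1-r$, and assume $\gamma<0.1$. The two bounds on $\rho$ in b) imply
$$1-|\rho|\ge\kappa=(1-c)^2/(32\Lambda).$$
Also $\hat L(c)\ge(1-c)^2$ when $\hat L$ is stable. Hence
$$|x'|\le K_0|x|, \tag{C.1}$$
where $K_0$ depends only on $c$.

**Step 1: Real roots do not reach the unit circle.** Adding and subtracting the rows of (6.1) gives
$$\hat L(c)(1+\rho)\,\hat L(1)'=(1+\chi)\big[(1-cq)(L(1)-\hat L(1))+cx_1\hat L(1)\big],$$
$$\hat L(c)(1-\rho)\,\hat L(-1)'=(1-\chi)\big[(1+cq)(L(-1)-\hat L(-1))+cx_1\hat L(-1)\big].$$
Each of $\hat L(\pm1)$ therefore increases whenever it is small. Since $\hat L(\pm1)=(1+q)(1\mp\chi)$, stability can be lost only at a point where $q=1$ and $|\chi|<1$.

**Step 2: A solution that stays stable tends to zero.** Put $V=x_1^2+2\rho x_1x_2+x_2^2$. By (B.1),
$$V'=-V+\frac{Eh^2-2Eh\zeta}{Es^2}=-V-(1-c^2)\frac{E\zeta^2}{Es^2}\le-V .$$

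**Step 3: An exit away from the origin is transversal.** At $q=1$ we have $x_2=-\gamma$. By c), $x_1\ge-\frac12-\frac32\gamma$, so $\chi\ge\frac12$. From (6.1),
$$\hat L(c)(1-\rho^2)\,q'=x_1\big[(1-\chi)(2c\chi+c-1)+(1-\rho)(1-c\chi)\big]+x_2\big[1-c\chi-\rho(\chi-c)\big].$$
The first bracket is at least $\kappa(1-c)$. The second is at most 4 in modulus.

Introduce
$$\Xi=\frac1\gamma\Big(-x_2+i\,\frac{x_1+cx_2}{\sqrt{1-c^2}}\Big),\qquad \beta=\frac c{\sqrt{1-c^2}}>7 .$$
Then $q<1$ is equivalent to $\operatorname{Re}\Xi<1$. There is an $N_0\ge\beta$, depending only on $c$, such that $q'\ne0$ at any exit with $|\Xi|>N_0$. At an exit, $q'\neq0$ means $q'>0$.

**Step 4: The spiral.** Suppose that the lemma fails for a sequence $\gamma\to0$. By Steps 1–3, each offending solution has a first time $\sigma_1$, no later than its exit, at which $|\Xi|\le N_0$. By (C.1), $x=O(\gamma)$ at bounded distance from $\sigma_1$, as long as the solution has not exited. There $\chi\to c$ and $q\to1$.

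We claim that $\rho(\sigma_1)\to c$. Along subsequences with $\sigma_1\to\infty$, this follows from $\rho'=\chi-\rho$. If $\sigma_1$ is bounded, then $x(0)=O(\gamma)$. The equality in c) gives $\mu(0)=O(\gamma)$, and b) gives $\rho(0)\to c$. The claim again follows from $\rho'=\chi-\rho$.

Consequently, after $\sigma_1$ the equation for $x/\gamma$ tends to
$$\begin{pmatrix}1&c\\ c&1\end{pmatrix}x'=-\begin{pmatrix}1&0\\ 2c&1\end{pmatrix}x,\qquad\text{that is,}\qquad \Xi'=-(1+i\beta)\,\Xi .$$
If $\sigma_1>0$, then $|\Xi(\sigma_1)|=N_0$. If $\sigma_1=0$, the equality in c) gives $\limsup\operatorname{Im}\Xi(0)\le-\beta/2$. In both cases the limiting spiral starts with modulus at least $\beta/2$. During its first full turn the modulus is at least
$$\tfrac12\beta e^{-2\pi/\beta}>1.4 .$$
A full turn at this modulus is impossible within $\operatorname{Re}\Xi\le1$. So for small $\gamma$ the solution exits during this turn, at a point where $|\Xi|>1.3$.

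On the line $\operatorname{Re}\Xi=1$, the limiting equation gives $\operatorname{Re}\Xi'=\beta\operatorname{Im}\Xi-1$. This vanishes only where $|\Xi|^2=1+\beta^{-2}<1.03$. Hence the exit is transversal for small $\gamma$, which is a contradiction. □

## APPENDIX D.

### Proof of Lemma 6.3.

Suppose that $\sum_{t\le2T_0n}s_t^2\le Mn$ along a subsequence. In this proof the positive constants $\epsilon,\alpha_i,K_2,M_1$, and those in $O(\cdot)$, depend only on $c$, $r$ and $M$. The terms $o(1)$ may depend on $k$.

Put $\bar\Sigma=\Sigma(\tau_*-)$, and let a bar denote values at this exit point. Since $\Sigma$ is continuous on $(1,\tau_*)$, a diagonal choice gives a quiet sequence $t_1$ with $t_1/n\to\tau_*$ and limit $\bar\Sigma$.

**Step 1: The oscillation pushes the poles outwards.** Consider times $t\ge t_1$ with $\Delta_t\le\epsilon$, where $\epsilon$ is small. Put
$$\mathcal Q_x(s,s')=s^2-ass'+qs'^2 .$$
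Near $\bar x$ this form is uniformly positive definite. Direct calculation gives
$$\mathcal Q_x(as-qs'+f,\ s)=q\,\mathcal Q_x(s,s')+f\,(as-2qs')+f^2. \tag{D.1}$$
As $\bar q=1$, the form $\mathcal Q_{\bar x}$ is invariant under $\bar{\mathcal A}$. Applying it to (5.5) gives
$$\frac1n\mathcal Q_{\bar x}(s_t,s_{t-1})=\frac{t-t_1}n+O(\Delta_t^2)+o(1).$$
Among any $\sqrt n$ consecutive times there is one at which the left side is $o(1)$. Since $\Delta_t$ is nondecreasing, it follows that
$$(t-t_1)/n=O(\Delta_t^2)+o(1).$$
Hence $s_t^2/n=O(\Delta_t^2)+o(1)$ as well. The stable recursion for $\zeta$ in (5.4) extends this bound to $|Z_t|^2/n$.

Now (5.5) gives $D_t-\bar{\mathcal A}D_t\bar{\mathcal A}^T=O(\Delta_t^2)+o(1)$. The eigenvalues of $\bar{\mathcal A}$ are $c$ and a nonreal pair on the unit circle. So the symmetric solutions of the homogeneous equation are the multiples of $\hat\Pi(\bar x)$, and
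$$D_t=\Delta_t\,\frac{\hat\Pi(\bar x)}{\operatorname{tr}\hat\Pi(\bar x)}+O(\Delta_t^2)+o(1). \tag{D.2}$$
The derivative of $q$ in this direction is a positive multiple of $q'$. For small $\epsilon$, the value $q_t$ of $q$ at $x_t$ therefore satisfies
$$q_t\ge1+\alpha_1\Delta_t-o(1). \tag{D.3}$$

The bound on $t-t_1$ shows that $\Delta_t$ exceeds $\epsilon$ before time $3T_0n/2$. Until then its increments are $O(\epsilon^2)$. Let $t_2$ be the first time with $\Delta_t\ge\epsilon/2$, and $t_3$ the last time with $\Delta_t\le\epsilon$. By (D.2),
$$\frac1n\sum_{t_2\le t<t_3}s_t^2\ge\alpha_2. \tag{D.4}$$

**Step 2: The unstable regulators act $k$ steps later.** For $t_1\le t\le t_3+k$ put
$$\mathcal E_t=\frac{\lambda_t}n\,\mathcal Q_{x_{t-k}}(s_t,s_{t-1}),\qquad \lambda_t=\exp\Big(K_2\sum_{t_1<j\le t}|x_{j-k}-x_{j-k-1}|\Big).$$
Choose $K_2$ so large that the growth of $\lambda_t$ compensates for the changes in the form $\mathcal Q$. The total variation in the exponent is $O(\epsilon)$, so $1\le\lambda_t\le2$ for small $\epsilon$. In particular, $\sum\mathcal E_t\le M_1$.

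Apply (D.1) to (5.4). By Lemma 5.2 and summation by parts, the terms that are linear in $f$ contribute $o(1)$. Hence, for $t<t'$,
$$\mathcal E_{t'}-\mathcal E_t\ge\sum_{t<j\le t'}(q_{j-k}-1)\,\mathcal E_{j-1}-o(1).$$
By (D.3) this gives
$$\mathcal E_{t'}\ge\mathcal E_t-o(1)\qquad(t_1\le t<t'\le t_3+k), \tag{D.5}$$
$$\mathcal E_{t'}\ge\mathcal E_t+\alpha_3\sum_{t\le j<t'}\mathcal E_j-o(1)\qquad(t_2+k\le t<t'\le t_3+k). \tag{D.6}$$

**Step 3: Contradiction for large $k$.** Put $\mathcal E^*=\mathcal E_{t_3}$ and $m_0=\min(k,t_3-t_2)$. By (D.4), $\sum_{t_2\le t<t_3}\mathcal E_t\ge\alpha_4$. Estimate the first $m_0$ terms of this sum by (D.5), and the others by (D.6). Then
$$\alpha_4\le(m_0+1/\alpha_3)\,\mathcal E^*+o(1).$$
Applying (D.5) to the $k$ times after $t_3$ gives $k\mathcal E^*\le M_1+o(1)$. Consequently
$$m_0\ge\frac{\alpha_4k}{M_1}-\frac1{\alpha_3}-o(1),\qquad \mathcal E^*\ge\frac{\alpha_4}{k+1/\alpha_3}-o(1).$$
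Inequality (D.6) applies to each of the last $m_0$ steps before $t_3+k$. Together with (D.5), it gives
$$M_1\ge\mathcal E_{t_3+k}\ge(1+\alpha_3)^{m_0}\,\mathcal E^*-o(1).$$
Letting $n\to\infty$, we obtain
$$M_1\ge\frac{\alpha_4}{k+1/\alpha_3}\,(1+\alpha_3)^{\alpha_4k/M_1-1/\alpha_3}.$$
None of these constants depends on $k$, so the inequality fails for all sufficiently large $k$. □
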